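# Exact Worst-Case Effect of Cluster Inputs in Reversible Switching Networks of Multi-Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cluster consensus model of Han, Lu and Chen, clusters are kept apart by inputs whose partial sums are bounded. We ask how far such inputs can drive the states when the influence between clusters switches arbitrarily. We assume inter-cluster common influence, and that every agent gives at least half of its weight to its own cluster. The influence between clusters is supported on a given connected graph and is reversible with respect to fixed cluster weights. For symmetric couplings, these weights are the cluster sizes. For every graph, every weight vector and every symmetric compact convex range of the partial sums, we determine the worst-case excursion of each cluster exactly. It is computed by a greedy procedure that merges the clusters. On the complete graph, reversibility can be weakened to conservation of the weighted average. For $K$ clusters and partial sums in $[-1,1]$, equal weights give excursion $K$ on every connected graph. Its supremum over the weights is $K(K-1)+1$ on paths and cycles, but is of order $((1+\sqrt5)/2)^K$ on three paths of equal length joined at a vertex.

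**Index Terms.** Cluster consensus, multi-agent system, switching topology, worst-case gain, greedy algorithm.

## I. Introduction

Consensus algorithms let a group of agents agree by repeated local averaging. In cluster consensus, the agents are divided into clusters $\mathcal C_1,\dots,\mathcal C_K$, and agreement is wanted inside each cluster but not between clusters. Han, Lu and Chen [1] achieve this with the system

$$x_i(t+1)=\sum_{j=1}^nA_{ij}(t)x_j(t)+J_p(t),\qquad i\in\mathcal C_p, \tag{1}$$

where each $A(t)$ is stochastic and $J_p(t)=\alpha_pu(t)$. They assume *inter-cluster common influence*: there is a $K\times K$ stochastic matrix $B(t)=[b_{pq}(t)]$ with

$$\sum_{j\in\mathcal C_q}A_{ij}(t)=b_{pq}(t)\qquad\text{for all } i\in\mathcal C_p. \tag{2}$$

Under their connectivity conditions, they prove that the states are bounded if $u$ has bounded partial sums and $B(t)$ is constant. Their bound depends on the rate at which the powers of $B$ converge.

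In the social learning application of [1], the states are probabilities, so the size of the bound decides how strong the inputs may be. When $B(t)$ switches, the size is not evident. A link between two clusters may be active while the input pushes one way and inactive while it pushes back, so an input of zero sum can build up lasting differences. This leads to our question. *Given the input, the sizes of the clusters and the pairs of clusters that may communicate, how far can switching drive each cluster?*

**Related Works.** The continuous-time sequel [2] allows time-varying inter-cluster influence but gives no estimate of the states. Shang [3] characterizes intra-cluster synchronization without inputs.

For unforced averaging in continuous time, Hendrickx and Tsitsiklis [4] prove that the total movement is finite under cut balance, which covers a conserved weighted average. Chazelle [5], [6] bounds the movement in discrete time in terms of the number of agents and the smallest nonzero coupling. Frasca et al. [7] estimate the worst effect of quantization errors, which enter as in equation (5) below, for a fixed matrix. Successive projections onto finitely many hyperplanes are known to stay bounded [8], and our extremal trajectories are limits of such projections. In view of these works, our concern is the exact value of the bound rather than its finiteness.

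The accumulation mechanism is that of a charge pump [9]. Fibonacci and exponential limits also occur for a different class of switched-capacitor circuits [10]. Finally, raising one vertex as high as possible by averaging *without* inputs, from given initial values, is the water transport problem, which is NP-hard [11].

**Our Contributions.** We assume (2), $b_{pp}(t)\ge1/2$, and reversibility of $B(t)$ with respect to fixed weights on a given connected graph.

1. We find the exact worst-case excursion of every cluster (Theorems 1 and 2). It is computed in $K-1$ greedy steps. It needs no connectivity in time and no lower bound on the nonzero couplings. It is sharp for every periodic zero-sum input of the kind used in [1].
2. We give closed formulas for equal weights on any connected graph, and for arbitrary weights on the complete graph (Theorem 3).
3. We show that the worst case over the weights is quadratic in $K$ on paths and cycles, while one branch vertex with long legs makes it exponential (Theorem 4).

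To our knowledge, these exact values are new.

Section II gives the assumptions and the merging procedure. Section III proves the upper bound and its attainment. Section IV studies the influence of the weights and the graph. Section V contains examples, and Section VI concludes.

## II. Preliminaries

We write $E$ for the identity matrix and $e_p$ for the $p$th unit row vector. Fix a connected undirected graph $G$ on $\{1,\dots,K\}$, $K\ge2$, and a row vector $\pi$ of positive weights. For a set $P$ of clusters, $\pi(P)=\sum_{p\in P}\pi_p$. Rescaling $\pi$ changes none of the results.

**Definition 1.** A stochastic matrix $B$ is *admissible* if $b_{pp}\ge1/2$ for all $p$ and one of the following holds:

- (i) $\pi_pb_{pq}=\pi_qb_{qp}$ for all $p,q$, and $b_{pq}=0$ whenever $p\neq q$ are not adjacent in $G$;
- (ii) $G$ is complete and $\pi B=\pi$.

In both cases $\pi B=\pi$. With $\pi_p=\#\mathcal C_p$, a symmetric $A(t)$ satisfying (2) gives the identity in (i), and a doubly stochastic one gives the identity in (ii).

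We make two assumptions.

- $\mathcal A_1$: Condition (2) holds, and every $B(t)$ is admissible.
- $\mathcal A_2$: $J(t)=S(t+1)-S(t)$, where $S(t)$ stays in a compact convex set $\Omega\subset\mathbb R^K$ with $\Omega=-\Omega$.

Thus $S(t)$ is the vector of partial sums of the inputs, up to a constant. Put

$$Y_p=\max_{s\in\Omega}|s_p|,\qquad w_{pq}=\max_{s\in\Omega}|s_p-s_q|.$$

For the cube $\Omega=[-1,1]^K$, we have $Y_p=1$ and $w_{pq}=2$. For the input $J(t)=\alpha u(t)$ of [1], suppose the partial sums of $u$ lie in an interval of length $2Y$. After centering, $\Omega$ is the segment with ends $\pm Y\alpha$, so $Y_p=Y|\alpha_p|$ and $w_{pq}=Y|\alpha_p-\alpha_q|$.

**Definition 2.** A *merging run* starts with the blocks $\{1\},\dots,\{K\}$ and the numbers $r_1=\dots=r_K=0$. Each of its $K-1$ steps chooses two blocks $P,Q$ joined by an edge of $G$, and computes

$$d=\max\{w_{pq}+r_p+r_q:\ p\in P,\ q\in Q,\ pq\text{ an edge}\},\qquad \gamma=\frac{d}{\pi(P)+\pi(Q)}. \tag{3}$$

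The step adds $\gamma\pi(Q)$ to each $r_p$ with $p\in P$, adds $\gamma\pi(P)$ to each $r_q$ with $q\in Q$, and replaces $P,Q$ by $P\cup Q$. We call $\gamma$ the *value* of the step and the final $r_p$ the *outputs*.

A run is *greedy* if each step chooses a pair of largest value. It is *monotone* if its values are nonincreasing.

A greedy run scans the edges $K-1$ times. The next lemma is the analogue of the reducibility property in agglomerative clustering [12].

**Lemma 1.** Every greedy run is monotone.

*Proof.* Suppose that $P$ and $Q$ are merged with value $\gamma$. Before this step, every edge $pq$ joining distinct blocks $P'\ni p$ and $Q'\ni q$ satisfies

$$w_{pq}+r_p+r_q\le\gamma\,(\pi(P')+\pi(Q')).$$

Consider an edge that still joins distinct blocks afterwards. If neither end lies in $P\cup Q$, nothing changes. If one end lies in $P$, both sides increase by $\gamma\pi(Q)$. If one end lies in $Q$, both increase by $\gamma\pi(P)$. So the inequality persists, and the next value is at most $\gamma$. ∎

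Fix a monotone run, with outputs $R_p$. For $p\ne q$, let $\gamma_{pq}$ be the value of the step that first puts $p$ and $q$ in one block. At any stage, $r_p$ is the sum of $\pi_k\gamma_{pk}$ over the other members $k$ of the block of $p$. In particular,

$$R_p=\sum_{k\ne p}\pi_k\gamma_{pk}.$$

**Lemma 2.** For every edge $pq$ of $G$,

$$(\pi_p+\pi_q)\gamma_{pq}-\sum_{k\ne p,q}\pi_k\,|\gamma_{pk}-\gamma_{qk}|\ \ge\ w_{pq}.$$

*Proof.* Consider the step that merges $P\ni p$ with $Q\ni q$, and write $\gamma=\gamma_{pq}$. If $k\notin P\cup Q$, then $\gamma_{pk}=\gamma_{qk}$. If $k\in P\setminus\{p\}$, then $\gamma_{qk}=\gamma\le\gamma_{pk}$ by monotonicity. The case $k\in Q\setminus\{q\}$ is symmetric. The left side therefore equals

$$\gamma\,(\pi(P)+\pi(Q))-r_p-r_q=d-r_p-r_q,$$

with $r_p,r_q$ taken just before the step. By (3), this is at least $w_{pq}$. ∎

## III. Excursion Analysis of Networks with Switching Topologies

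### A. Reduction to the clusters

By (2), a solution of (1) that is constant on each cluster is described by

$$y(t+1)=B(t)y(t)+J(t). \tag{4}$$

The vector $z(t)=y(t)-S(t)$ then satisfies

$$z(t+1)=B(t)z(t)+(B(t)-E)S(t). \tag{5}$$

Fix $t$ and $p$. Define row vectors backwards in time by $\mu_t=e_p$ and $\mu_k=\mu_{k+1}B(k)$. Iterating (5) gives

$$z_p(t)=\mu_0z(0)+\sum_{k=0}^{t-1}(\mu_k-\mu_{k+1})S(k). \tag{6}$$

We must therefore bound the length of the path $(\mu_k)$ in the seminorm $\|\nu\|_\Omega=\max_{s\in\Omega}|\nu s|$.

### B. The upper bound

The monotone run supplies a Lyapunov function on row vectors:

$$\Phi(\mu)=\sum_{k<l}\gamma_{kl}\,\pi_k\pi_l\left|\frac{\mu_k}{\pi_k}-\frac{\mu_l}{\pi_l}\right|.$$

It is a seminorm with $\Phi(\pi)=0$ and $\Phi(e_p)=R_p$. The first step of the next proof is the decomposition into level sets that underlies the Lovász extension [13] and evolving sets [14].

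**Lemma 3.** For every admissible $B$ and every row vector $\mu$,

$$\|\mu B-\mu\|_\Omega\le\Phi(\mu)-\Phi(\mu B).$$

*Proof.* For a set $T$ of clusters, let $\pi_T$ agree with $\pi$ on $T$ and vanish elsewhere. The level sets of $\mu_k/\pi_k$ give

$$\mu=c\pi+\sum_j\lambda_j\pi_{T_j},$$

with $\lambda_j>0$ and nested nonempty proper sets $T_j$. Since the sets are nested, $\Phi(\mu)=\sum_j\lambda_j\Phi(\pi_{T_j})$. The function $\mu\mapsto\Phi(\mu B)+\|\mu B-\mu\|_\Omega$ is a seminorm vanishing at $\pi$. So it suffices to treat $\mu=\pi_T$.

Because $\pi B=\pi$ and $b_{kk}\ge1/2$, there are numbers $\sigma_k\in[0,1/2]$ with

$$\frac{(\mu B)_k}{\pi_k}=\begin{cases}1-\sigma_k,&k\in T,\\ \sigma_k,&k\notin T.\end{cases}$$

There are also numbers $c_{pq}\ge0$, for $p\in T$ and $q\notin T$, which vanish unless $pq$ is an edge and satisfy

$$\sum_{q\notin T}c_{pq}=\pi_p\sigma_p,\qquad\sum_{p\in T}c_{pq}=\pi_q\sigma_q. \tag{7}$$

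In case (i) of Definition 1, take $c_{pq}=\pi_pb_{pq}=\pi_qb_{qp}$. In case (ii), the totals $\sum_{p\in T}\pi_p\sigma_p$ and $\sum_{q\notin T}\pi_q\sigma_q$ are equal and every pair is an edge, so any nonnegative array with these margins will do.

By (7), $\mu B-\mu=\sum c_{pq}(e_q-e_p)$. Hence

$$\|\mu B-\mu\|_\Omega\le\sum_{p\in T,\,q\notin T}c_{pq}w_{pq}. \tag{8}$$

Put $\varepsilon_k=-1$ on $T$ and $\varepsilon_k=1$ elsewhere, and let $h_k=\sum_{l\ne k}\varepsilon_l\pi_l\gamma_{kl}$. Compare the absolute values in $\Phi(\mu)$ and $\Phi(\mu B)$. For $k,l$ on opposite sides of $T$, the absolute value falls from $1$ to $1-\sigma_k-\sigma_l\ge0$. For $k,l$ on the same side, it rises from $0$ to at most $\sigma_k+\sigma_l$. Therefore

$$\begin{aligned}\Phi(\mu)-\Phi(\mu B)&\ge-\sum_{k<l}\gamma_{kl}\pi_k\pi_l\,\varepsilon_k\varepsilon_l(\sigma_k+\sigma_l)\\&=-\sum_k\varepsilon_k\pi_k\sigma_kh_k=\sum_{p\in T,\,q\notin T}c_{pq}(h_p-h_q).\end{aligned}$$

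For an edge $pq$ with $p\in T$ and $q\notin T$, Lemma 2 gives

$$h_p-h_q=(\pi_p+\pi_q)\gamma_{pq}+\sum_{k\ne p,q}\varepsilon_k\pi_k(\gamma_{pk}-\gamma_{qk})\ge w_{pq}.$$

Together with (8), this proves the lemma. ∎

Applying Lemma 3 to each term of (6) and telescoping, we obtain

$$|z_p(t)-\mu_0z(0)|\le\Phi(e_p)-\Phi(\mu_0)\le R_p. \tag{9}$$

For $j\in\mathcal C_q$, write $\xi_j=x_j(0)-S_q(0)$. If $S(0)=0$, then $\xi$ is simply the initial state.

**Theorem 1.** Suppose that $\mathcal A_1$ and $\mathcal A_2$ hold. Let $R_p$ be the outputs of a monotone run, for instance a greedy one, and put

$$\Gamma_p=Y_p+R_p.$$

Then every solution of (1) satisfies, for all $t\ge0$ and $i\in\mathcal C_p$,

$$\min_j\xi_j-\Gamma_p\ \le\ x_i(t)\ \le\ \max_j\xi_j+\Gamma_p.$$

*Proof.* Let $y$ solve (4) with $y(0)=S(0)$. Then $z(0)=0$, and (9) gives $|y_p(t)|\le Y_p+R_p$. By (2), the differences $x_i(t)-y_p(t)$, $i\in\mathcal C_p$, solve (1) with no input and initial state $\xi$. They stay between $\min_j\xi_j$ and $\max_j\xi_j$, since each $A(t)$ is stochastic. ∎

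**Remark 1.** The same bound holds for the continuous-time model $\dot x=L(t)x+I(t)$ of [2], with piecewise continuous coefficients. Assume common influence, that the inter-cluster matrix of $E+hL(t)$ satisfies (i) or (ii), and that a primitive of the cluster inputs stays in $\Omega$. Apply Theorem 1 on a bounded time interval to

$$x(t+h)=(E+hL(t))x(t)+\int_t^{t+h}I(\tau)\,d\tau,$$

and let $h\to0$. The diagonal condition holds automatically for small $h$.

### C. Attainment of the bound

For an edge $ij$ of $G$, let $\Pi^{ij}$ replace coordinates $i$ and $j$ by their $\pi$-weighted mean and fix the others. The matrix $B^{ij}=(E+\Pi^{ij})/2$ is admissible. For an extreme point $s$ of $\Omega$, define the *elementary map*

$$F_{ij,s}(z)=B^{ij}(z+s)-s.$$

This is one step of (5) with $B(t)=B^{ij}$ and $S(t)=s$.

For a set $P$ of clusters, put $m_P(z)=\sum_{p\in P}\pi_pz_p/\pi(P)$. Let $\mathcal R_P(z)$ be the closure of the set of points reached from $z$ by finitely many elementary maps whose edges lie inside $P$. We use three properties.

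- Points of $\mathcal R_P(z)$ agree with $z$ outside $P$ and have the same mean $m_P$.
- The set $\mathcal R_P(z)$ is compact, by (9).
- If $z'\in\mathcal R_P(z)$, then $\mathcal R_P(z')\subset\mathcal R_P(z)$, by continuity of the maps.

The iterates of $F_{ij,s}$ converge to $\Pi^{ij}(z+s)-s$, for which the difference of coordinates $i$ and $j$ is $s_j-s_i$. Since $\Omega=-\Omega$, we can thus set $z_i-z_j$ equal to either of $\pm w_{ij}$, while preserving $\pi_iz_i+\pi_jz_j$ and all other coordinates.

**Lemma 4.** Take any merging run, any block $P$ at any stage, and the numbers $r_p$ at that stage. For each $z$, each $p\in P$ and each sign, some $z'\in\mathcal R_P(z)$ has $z'_p=m_P(z)\pm r_p$.

*Proof.* The claim is trivial for singletons. Suppose it holds for $P$ and $Q$, which are now merged, and let the edge $ij$, with $i\in P$ and $j\in Q$, attain the maximum $d$ in (3). Write $\delta=m_P-m_Q$, and perform the following cycle.

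1. Working inside $P$, make $z_i=m_P-r_i$.
2. Working inside $Q$, make $z_j=m_Q+r_j$.
3. Using the edge $ij$, make $z_i-z_j=w_{ij}$.

After the first two operations, $z_i-z_j=\delta-r_i-r_j$. The third changes this difference by $d-\delta$. It therefore adds $(d-\delta)/(\pi_i^{-1}+\pi_j^{-1})$ to $\pi_iz_i$ and subtracts the same amount from $\pi_jz_j$. So the cycle replaces $\delta$ by

$$\delta+\kappa(d-\delta),\qquad\kappa=\frac{\pi(P)^{-1}+\pi(Q)^{-1}}{\pi_i^{-1}+\pi_j^{-1}}\in(0,1].$$

Repeating the cycle makes $\delta$ tend to $d$. By compactness, some point of $\mathcal R_{P\cup Q}(z)$ has $\delta=d$. At this point,

$$m_P=m_{P\cup Q}+\frac{\pi(Q)}{\pi(P)+\pi(Q)}\,d=m_{P\cup Q}+\gamma\pi(Q).$$

Working once more inside $P$, we make $z_p=m_{P\cup Q}+\gamma\pi(Q)+r_p$. This is the claim for $p\in P$ with the plus sign. Reversing all signs, or exchanging $P$ and $Q$, gives the other cases. ∎

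Let $m$ be the $\pi$-weighted mean of the $K$ cluster averages of $\xi$.

**Theorem 2.**

(a) Every monotone run has the same outputs $R_p$. For each $p$, no merging run has a larger output than $R_p$.

(b) Suppose that $\mathcal A_2$ holds and that every extreme point of $\Omega$ is a limit point of $S(t)$. For every $x(0)$, there is a sequence $A(t)$ satisfying $\mathcal A_1$ such that, for all $p$ and $i\in\mathcal C_p$,

$$\limsup_{t\to\infty}x_i(t)\ge m+\Gamma_p,\qquad\liminf_{t\to\infty}x_i(t)\le m-\Gamma_p.$$

Both are equalities if all $\xi_j$ are equal. If $\pi_p=\#\mathcal C_p$, the matrices $A(t)$ can be taken symmetric.

*Proof.* (a) Apply Lemma 4 to the final block of any run, with $z=0$. Its output $r_p$ is a limit of reachable values of $z_p$. By (9), these are at most the output of any monotone run.

(b) Given $B(t)$, put $A_{ij}(t)=b_{pq}(t)/\#\mathcal C_q$ for $i\in\mathcal C_p$ and $j\in\mathcal C_q$. Then (2) holds. For $t\ge1$, we have $x_i(t)=y_p(t)$, where $y$ solves (4) starting from the cluster averages of $x(0)$. The weighted mean of $z(t)$ is always $m$. We use only the matrices $E$ and $B^{ij}$, so $A(t)$ is symmetric when $\pi_p=\#\mathcal C_p$.

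While $B(t)=E$, the vector $z(t)$ does not change. To imitate $F_{ij,s}$, wait until $S(t)$ is close to $s$, and then apply $B^{ij}$ once. The elementary maps are nonexpansive in the maximum norm, so any finite composition can be imitated with arbitrarily small error.

By Lemma 4, from any state we can bring $z_p$ arbitrarily close to $m+R_p$. We then wait until $S_p(t)$ is close to $Y_p$, so that $y_p(t)$ is close to $m+\Gamma_p$. The negative sign is treated in the same way. Cycling forever through all clusters and both signs, with errors tending to zero, proves the inequalities. The equalities follow from Theorem 1. ∎

**Remark 2.** Part (b) applies to every input $\alpha u(t)$ with $u$ periodic and of zero sum over a period. Indeed, the partial sums of $u$ attain their maximum and minimum infinitely often.

The bound also cannot be improved by imposing the connectivity hypotheses of [1, Theorem 3]. Let $B^0$ be the average of all the $B^{ij}$, and replace $B(t)$ in the proof by $(1-\eta)B(t)+\eta B^0$. The resulting $A(t)$ have a fixed graph with self-links and cluster spanning trees, and they range over a finite set. Over any finite horizon, the trajectory tends to the original one as $\eta\to0$.

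**Remark 3.** For the cube, $\|\cdot\|_\Omega$ is the $\ell^1$ norm. By (6) and Lemmas 3 and 4, $R_p$ is then the supremum of $\sum_t\|\nu_{t+1}-\nu_t\|_1$ over all time-inhomogeneous Markov chains with admissible transition matrices, where $\nu_t$ is the law at time $t$ and $\nu_0=e_p$.

## IV. Influence of the Cluster Weights and the Topology

In this section $\Omega=[-1,1]^K$, so $w_{pq}=2$ and $\Gamma_p=1+R_p$.

**Theorem 3.**

(a) If all weights are equal, then $\Gamma_p=K$ for every connected $G$ and every $p$.

(b) If $G$ is complete and $\pi_1\ge\dots\ge\pi_K$, then

$$\max_p\Gamma_p=\Gamma_K=\prod_{k=1}^K\left(1+\frac{\pi_k}{\pi_k+\dots+\pi_K}\right)-1. \tag{10}$$

*Proof.* (a) Take all weights equal to $1$. Suppose that $r_p=\#P-1$ for every block $P$ and every $p\in P$, as is true initially. Then every possible step has $d=\#P+\#Q$ and $\gamma=1$, and it preserves this property. So every run is monotone and has outputs $K-1$.

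(b) Put

$$W_k=\pi_k+\dots+\pi_K,\qquad\Lambda_k=\prod_{l=k}^K\left(1+\frac{\pi_l}{W_l}\right),\qquad g_k=\frac{\Lambda_{k+1}}{W_k}\quad(k<K).$$

Then $\Lambda_K=2$ and $\pi_kg_k=\Lambda_k-\Lambda_{k+1}$. For $k\le K-2$,

$$\frac{g_k}{g_{k+1}}=\frac{W_{k+1}+\pi_{k+1}}{W_{k+1}+\pi_k}\le1. \tag{11}$$

Consider the run that adds $K-1,K-2,\dots,1$, one at a time, to the block $\{K\}$. We show that the step adding $k$ has value $g_k$. If this holds for the earlier steps, then on the block $\{k+1,\dots,K\}$,

$$r_K=\sum_{l=k+1}^{K-1}\pi_lg_l=\Lambda_{k+1}-2,\qquad r_j=\sum_{l=k+1}^{j-1}\pi_lg_l+W_{j+1}g_j\quad(k<j<K).$$

By (11) and $\pi_j\ge\pi_K$,

$$\sum_{l=j}^{K-1}\pi_lg_l\ge(W_j-\pi_K)g_j\ge W_{j+1}g_j,$$

so $r_j\le r_K$. The next step therefore has $d=\Lambda_{k+1}$ and value $g_k$.

The run is monotone by (11). The same computation with $k=0$ shows that its largest output is $R_K=\Lambda_1-2$. ∎

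The right side of (10) is at least $K$ and less than $2^K-1$. It tends to the latter when all ratios $\pi_{k+1}/\pi_k$ tend to zero.

For unequal weights, the topology matters. Define

$$\Gamma^*(G)=\sup_\pi\max_p\Gamma_p.$$

A *spider* consists of a central vertex with $\ell$ disjoint paths, called legs, attached to it.

**Theorem 4.**

(a) If $G$ is a path or a cycle on $K$ vertices, then $\Gamma^*(G)=K(K-1)+1$.

(b) Let $G$ be a spider on $K$ vertices with $\ell\ge3$ legs of equal length. Let $\rho>1$ solve $\rho^{-1}+\dots+\rho^{-(\ell-1)}=1$. Then, for an absolute constant $C$,

$$\tfrac14\rho^K\le\Gamma^*(G)\le C\rho^K.$$

For three legs, $\rho=(1+\sqrt5)/2$.

*Proof.* A step of a run adds $\theta d$ on $P$ and $(1-\theta)d$ on $Q$, where $\theta=\pi(Q)/\pi(P\cup Q)$. For a fixed sequence of merges, any choice of the $K-1$ ratios $\theta\in(0,1)$ comes from some $\pi$, and the outputs are continuous in these ratios. By Theorem 2(a), $\Gamma^*(G)-1$ is therefore the largest output over all sequences of merges and all ratios in $[0,1]$.

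(a) Every proper block is an interval. We claim that in an interval with $k$ vertices, the numbers at its two ends sum to $2(k-1)$. A single vertex counts as both ends.

This holds for singletons. When two intervals merge into an interval, $d$ is $2$ plus the numbers at their inner ends, and their outer ends together gain $d$. The new sum is thus the total of the two old sums plus $2$, which proves the claim.

It follows that a step creating a block of size $k$ has $d\le2(k-1)$. This includes the last step on a cycle. The successive blocks containing $p$ have increasing sizes, so its output is at most

$$\sum_{k=2}^K2(k-1)=K(K-1).$$

For the lower bound, start at a central vertex of the path, or of a spanning path of the cycle. Add single vertices alternately at the two ends, always with $\theta=1$. A block of size $k$ then has end numbers $2(k-1)$ and $0$, and the next vertex is attached at the former end. That step has $d=2k$. The starting vertex collects $\sum_{k=1}^{K-1}2k=K(K-1)$.

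(b) See the Appendix. ∎

**Remark 4.** The scalar inputs of [1] suffice for these lower bounds. On a tree, take $\alpha_p=\pm1$ according to the bipartition and $Y=1$, so that $w_{pq}=2$ on every edge. For a cycle, use a spanning path. For (10), take $\alpha_K=1$ and all other $\alpha_p=-1$, since the run uses only edges at $K$. By continuity, distinct $\alpha_p$ come arbitrarily close to the same values.

## V. Numerical Examples

All values below are obtained by exact arithmetic.

**A. A prescribed input.** Take nine agents with symmetric couplings satisfying $\mathcal A_1$. Let the clusters have sizes $6,1,2$ and lie on the path $1-2-3$. Take $\alpha=(-1,1,0)$, and let $u$ repeat the values $1,-2,1$. Its partial sums are $0,1,-1$, so $w_{12}=2$ and $w_{23}=1$.

The two possible first steps have values $2/7$ and $1/3$. The greedy run merges clusters $2$ and $3$, giving $r_2=2/3$ and $r_3=1/3$. The second step has $d=8/3$ and $\gamma=8/27$. Hence

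$$(\Gamma_1,\Gamma_2,\Gamma_3)=\left(\tfrac{17}9,\ \tfrac{31}9,\ \tfrac{19}9\right).$$

From the zero state, cluster $3$ can be driven arbitrarily close to $19/9$ and no further, although it receives no input.

**B. Social learning.** The example in [1] has three clusters of equal size and inputs $c(-1)^t\sigma_p$. Suppose $|\sigma_p|\le1$, and allow any doubly stochastic switching with common influence and $b_{pp}(t)\ge1/2$.

Take $S_p(t)=-\frac c2(-1)^t\sigma_p$. By Theorems 1 and 3(a), beliefs leave their initial range by at most $c/2+3c/2=2c$. If they start in $[\delta,1-\delta]$, then $0<c\le\delta/2$ keeps them in $[0,1]$ under every such switching.

**C. The role of the assumptions.** Let $K=2$ and $J(t)=(-1)^t\alpha$. First let $B(t)$ be

$$\begin{pmatrix}1&0\\ \frac12&\frac12\end{pmatrix}\text{ for even }t,\qquad\begin{pmatrix}\frac12&\frac12\\0&1\end{pmatrix}\text{ for odd }t.$$

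These matrices conserve no common average. Between successive even times, $(2y_1+y_2)/3$ changes by $(\alpha_2-\alpha_1)/3$. The states are thus unbounded when $\alpha_1\ne\alpha_2$.

Next let $B$ exchange the two clusters, and take $\alpha=(1,-1)$ and $y(0)=0$. The average is conserved, but $y(t)=(-1)^{t-1}t\alpha$. So neither the balance condition nor the diagonal condition can simply be omitted.

## VI. Conclusions

We have determined how far inputs with bounded partial sums can move each cluster of a switching network. The result assumes common influence, reversibility with respect to fixed weights, and self-influence at least $1/2$. Every merging run describes a way of pumping the states. A greedy run also yields a Lyapunov function, which proves that no switching does better.

Two cases remain open. For nonreversible influence that conserves a weighted average on an incomplete graph, the complete-graph value is an upper bound, but we have not determined the exact value in general. We have also not treated self-influence below $1/2$ in discrete time.

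## Appendix

**Proof of Theorem 4(b).** Note that $(1+\sqrt5)/2\le\rho<2$.

*Lower bound.* Start from the centre. Add single vertices to the legs in cyclic order, always with $\theta=1$. Let $d_t$ be the number $d$ at step $t$, and put $d_t=0$ for $t\le0$. The vertex added at step $t$ is attached to the one added at step $t-\ell$, or to the centre if $t\le\ell$. Hence

$$d_t=2+d_{t-1}+\dots+d_{t-\ell+1}.$$

For $1\le t\le\ell$, this gives $d_t=2^t$. Induction and the equation for $\rho$ then give $d_t\ge\rho^{t-1}$ for all $t\ge1$. The output at the centre is at least $d_{K-1}\ge\rho^{K-2}\ge\rho^K/4$.

*Upper bound.* Take any sequence of merges with any ratios. A block that misses the centre is an interval in one leg. If it has $k$ vertices, the proof of part (a) shows that its end numbers sum to $2(k-1)$ and that all its numbers are at most $k(k-1)$.

For the block containing the centre, let $a_j$ be the number at its outermost vertex on leg $j$. If it has no vertex on that leg, use the number at the centre. Suppose that this block merges with an interval of $k$ vertices on leg $j$, and that it gains $\theta d$. Then $d\le a_j+2k$, and the new vector $a'$ satisfies, coordinatewise,

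$$a'\le\theta L_ja+(1-\theta)a+2k\mathbf 1. \tag{12}$$

Here $\mathbf 1$ is the vector of ones, $(L_ja)_j=0$, and $(L_ja)_i=a_i+a_j$ for $i\ne j$.

For $a\ge0$, put

$$\Psi(a)=\sum_{i=1}^{\ell}\rho^{-i}a_{[i]},$$

where $a_{[1]}\ge\dots\ge a_{[\ell]}$ are the sorted coordinates. This is the maximum of $\sum_i\rho^{-i}a_{\tau(i)}$ over all permutations $\tau$. It is therefore monotone and sublinear, and $\Psi(\mathbf 1)=1+\rho^{-\ell}\le2$.

Let $v_1\ge\dots\ge v_{\ell-1}$ be the coordinates of $a$ other than $a_j$. The equation for $\rho$ gives

$$\Psi(L_ja)=a_j+\sum_{i=1}^{\ell-1}\rho^{-i}v_i=\rho\left(\rho^{-1}a_j+\sum_{i=1}^{\ell-1}\rho^{-i-1}v_i\right)\le\rho\,\Psi(a).$$

By (12), $\Psi(a')\le\rho\Psi(a)+4k$. Put $C_0=4/(\rho-1)$. Since $\rho^k-1\ge k(\rho-1)$,

$$\Psi(a')+C_0\le\rho^k\,(\Psi(a)+C_0).$$

Initially $a=0$. So when the central block has $N$ vertices, $\Psi(a)\le C_0\rho^{N-1}$, and every $a_j$ is at most $C_0\rho^N$. Its next merge has $d\le C_0\rho^N+2k$.

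A vertex collects at most $K^2$ before it is in the central block. Over the merges of that block, the sizes $N\le K-1$ are distinct and the sizes $k$ sum to $K-1$. Every output is therefore at most

$$K^2+2K+\frac{C_0\,\rho^K}{\rho-1}.$$

Since $\rho\ge(1+\sqrt5)/2$, it follows that $\Gamma^*(G)\le C\rho^K$ for an absolute constant $C$. ∎

## References

[1] Y. Han, W. Lu and T. Chen, Cluster consensus in discrete-time networks of multi-agents with inter-cluster nonidentical inputs. *IEEE Trans. Neural Netw. Learn. Syst.*, 24 (2013), pp. 566–578. arXiv:1201.2803.

[2] Y. Han, W. Lu and T. Chen, Achieving cluster consensus in continuous-time networks of multi-agents with inter-cluster non-identical inputs. arXiv:1405.4447.

[3] Y. Shang, A combinatorial necessary and sufficient condition for cluster consensus. arXiv:1509.01123.

[4] J. M. Hendrickx and J. N. Tsitsiklis, Convergence of type-symmetric and cut-balanced consensus seeking systems. *IEEE Trans. Automat. Control*, 58 (2013), pp. 214–218.

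[5] B. Chazelle, The total $s$-energy of a multiagent system. *SIAM J. Control Optim.*, 49 (2011), pp. 1680–1706.

[6] B. Chazelle, A sharp bound on the $s$-energy and its applications to averaging systems. arXiv:1802.01207.

[7] P. Frasca, R. Carli, F. Fagnani and S. Zampieri, Average consensus on networks with quantized communication. *Int. J. Robust Nonlinear Control*, 19 (2009), pp. 1787–1816.

[8] R. Aharoni, P. Duchet and B. Wajnryb, Successive projections on hyperplanes. *J. Math. Anal. Appl.*, 103 (1984), pp. 134–138.

[9] J. F. Dickson, On-chip high-voltage generation in MNOS integrated circuits using an improved voltage multiplier technique. *IEEE J. Solid-State Circuits*, 11 (1976), pp. 374–378.

[10] M. S. Makowski and D. Maksimović, Performance limits of switched-capacitor DC-DC converters. *Proc. IEEE Power Electronics Specialists Conf.*, 1995.

[11] O. Häggström and T. Hirscher, Water transport on finite graphs. Preprint.

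[12] F. Murtagh, A survey of recent advances in hierarchical clustering algorithms. *Computer J.*, 26 (1983), pp. 354–359.

[13] L. Lovász, Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, Springer, 1983, pp. 235–257.

[14] B. Morris and Y. Peres, Evolving sets, mixing and heat kernel bounds. *Probab. Theory Related Fields*, 133 (2005), pp. 245–266.
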